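\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\prob}{\mbox{MinConCD}}
\newcommand{\algo}{\textsc{SDPRound}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Algorithms for Generating Cluster Descriptors\\ Beyond the Linear Programming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to explain a clustering is to describe each of its $k$ clusters by a few tags. The descriptors must be disjoint, each must cover a prescribed number of objects in its cluster, and their total size should be small. Under density and limited dependence assumptions, Sambaturu et al.\ (AAAI 2020) meet $1/8$ of every coverage requirement at twice the optimal cost. Known rounding tools raise this fraction to $1-(1-1/k)^k$, which is the integrality gap of their linear program. We exceed this bound for every fixed $k$ and every feasible instance. We obtain coverage $1-(1-1/k)^{k+c}$ at $1+1/k$ times the optimal cost, where $c>0$ is an absolute constant. Under the Unique Games Conjecture, the exponent cannot exceed $k+1$ at any cost. For two clusters, where the linear program stops at $3/4$, we obtain coverage $4/5-\epsilon$ at twice the optimal cost.
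\end{abstract}

\section{Introduction}

The output of a clustering method is easier to interpret when each cluster comes with a short description. Davidson, Gourru and Ravi \cite{DGR} proposed building such descriptions from tags attached to the objects, using no tag for two clusters. Sambaturu et al.\ \cite{SGD} gave each cluster $C_\ell$ its own coverage requirement $M_\ell$ and called the resulting problem \prob{}. Deciding feasibility is NP-hard. They therefore look for an $(\alpha,\delta)$-approximation, which covers $\alpha M_\ell$ objects of every $C_\ell$ using at most $\delta$ times the optimal number of tags.

Their main theorem gives a $(1/8,2)$-approximation. For $n$ objects and $k\le n/4$ clusters, it assumes that for some constant $a\in(0,1]$,
\begin{equation}\label{eq:hyp}
M_\ell\ge a|C_\ell|\quad\text{and}\quad \Delta+1\le \frac{a^2|C_\ell|}{576\log n}\qquad\text{for all }\ell .
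\end{equation}
Here $\Delta$ is the largest number of objects that share a tag with a given object.

General results on submodular functions already do better. The multi-objective algorithm of \cite{CVZ} gives a $(1-1/e-\epsilon,1)$-approximation for fixed $k$. Combining the rounding of \cite{CKMV} with the scaling of \cite{GW,FNS} gives coverage $1-(1-1/k)^k-o(1)$ under \eqref{eq:hyp}, within the same cost factor $2$ (Section~\ref{sec:anyk}). We take $1-(1-1/k)^k$ as the benchmark. No rounding of the linear program (LP) of \cite{SGD} can retain a larger fraction of the LP's coverage.

\smallskip\noindent\textbf{Our contributions.}

\noindent(1) \textbf{Any fixed number of clusters.} There is an absolute constant $c>0$ such that, for every fixed $k\ge2$, \prob{} has a polynomial time $\big(1-(1-1/k)^{k+c},\,1+1/k\big)$-approximation (Theorem~\ref{thm:k}). Assumption \eqref{eq:hyp} is not needed.

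\noindent(2) \textbf{Two clusters.} For $k=2$, the setting of many experiments in \cite{SGD}, we give a $(4/5-\epsilon,2)$-approximation, again without \eqref{eq:hyp} (Theorem~\ref{thm:two}).

\noindent(3) \textbf{Hardness.} Under the Unique Games Conjecture, coverage $1-(1-1/k)^{k+1}+\epsilon$ is NP-hard to achieve at any cost, even under \eqref{eq:hyp} (Proposition~\ref{prop:hard}). The best possible gain over the benchmark is then $\Theta(1/k)$, and Theorem~\ref{thm:k} achieves this order.

\smallskip\noindent\textbf{Our techniques.}
The worst case for LP rounding is an object with $k$ tags, each assigned to its cluster to the extent $1/k$. If the object is always covered, these $k$ assignments are mutually exclusive. A semidefinite program (SDP) records this negative correlation. We transfer part of it to the rounding probabilities by a Gaussian perturbation. For each tag the perturbation sums to zero over the clusters, so it affects neither disjointness nor cost.

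The perturbation makes all objects dependent, while every cluster must succeed at once. We restore concentration by conditioning the SDP solution. Since $M_\ell$ may be far smaller than $|C_\ell|$ and tag sets may be large, we use a potential function that tracks only the tags that matter to each cluster.

\smallskip\noindent\textbf{Related work.}
The case $k=2$ is close to MAX SAT. There, LP rounding gives $3/4$ \cite{GW}, SDP rounding gives $0.7968$ \cite{ABZ}, and a recent preprint reports $5/6$ \cite{FiveSixths}. These results have a single objective and no budget. For several simultaneous MAX SAT objectives of bounded width, again with no budget, \cite{BKS} obtain $3/4-\epsilon$. The ratio $1-(1-1/k)^k$ is that of submodular welfare maximization with $k$ agents \cite{FNS}.

We borrow the enumeration of large items from \cite{CVZ,CKMV} and the final rounding step from \cite{CKMV}. Reducing correlation by conditioning is due to \cite{BRS,RT}, and was used for simultaneous Max-Cut in \cite{BKKST}. Turning Gaussian projections into rounding probabilities follows \cite{FL}. The hardness proof applies the method of \cite{AM}.

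\section{Preliminaries}

\noindent\textbf{Notation and definitions.}
Objects $s_1,\dots,s_n$ are partitioned into clusters $C_1,\dots,C_k$, and $s_i$ has a tag set $t_i\subseteq T$. A \emph{solution} $X=(X_1,\dots,X_k)$ consists of pairwise disjoint subsets of $T$, and its \emph{cost} is $|X|=\sum_\ell|X_\ell|$. In $C_\ell$ it covers $V_\ell(X)=\{s_i\in C_\ell:t_i\cap X_\ell\ne\emptyset\}$. Let $\eta_\ell$ be the largest number of objects of $C_\ell$ that have a common tag. We write $v_+=\max(v,0)$. For random variables, $\|\cdot\|$ is the $L^2$ norm.

\smallskip\noindent\textbf{Problem statement.}
Given positive integers $M_1,\dots,M_k$, \prob{} asks for a cheapest solution with $|V_\ell(X)|\ge M_\ell$ for all $\ell$. The instance is \emph{feasible} if such a solution exists, and $B^*$ is then the optimal cost. An $(\alpha,\delta)$-approximation satisfies $|V_\ell(X)|\ge\alpha M_\ell$ for all $\ell$ and $|X|\le\delta B^*$.

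\smallskip\noindent\textbf{Fractional solutions.}
A \emph{fractional solution} is a nonnegative vector $x=(x_{j\ell})_{j\in T,\ell\in[k]}$ with $\sum_\ell x_{j\ell}\le1$ for each $j$. Put
\[
|x|=\sum_{j,\ell}x_{j\ell},\qquad u_i(x)=\prod_{j\in t_i}(1-x_{j\ell})\ \ (s_i\in C_\ell),\qquad F_\ell(x)=\sum_{s_i\in C_\ell}\big(1-u_i(x)\big).
\]

\begin{lemma}\label{lem:round}
Given $x$, a randomized polynomial time algorithm finds, with high probability, a solution $X$ with $|V_\ell(X)|\ge F_\ell(x)-2\eta_\ell$ for all $\ell$ and $|X|\le|x|+2$.
\end{lemma}
\begin{proof}
Chekuri et al.\ \cite[Theorem 2 and Lemma 3]{CKMV} round any fractional allocation of goods among agents with monotone submodular valuations, in randomized polynomial time. With high probability, each agent receives at least the value of her multilinear extension minus $1+1/\mathrm{poly}\le2$ times her largest value for one good. Take the clusters as agents, with valuations $|V_\ell|$. Add one agent who holds all unassigned fractions and values a set by its size. She keeps at least $|T|-|x|-2$ tags.
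\end{proof}

\noindent\textbf{Limits on approximation.}
The LP of \cite{SGD} minimizes $|y|$ over fractional solutions $y$ with $\sum_{s_i\in C_\ell}\min(1,\sum_{j\in t_i}y_{j\ell})\ge M_\ell$ for all $\ell$. Suppose each cluster has one object for every $k$-subset of $T$. Then $y\equiv1/k$ covers every object in the LP. In any solution, however, some descriptor has at most $|T|/k$ tags. It covers at most a $1-(1-1/k)^k+o(1)$ fraction of its cluster as $|T|\to\infty$.

The next bound applies to all efficient algorithms. It assumes the Unique Games Conjecture \cite{Khot}, a proof of which is announced in \cite{UGT}.

\begin{proposition}\label{prop:hard}
Assume the Unique Games Conjecture, and fix $k\ge2$ and $\alpha>1-(1-1/k)^{k+1}$. Given a feasible instance satisfying \eqref{eq:hyp}, it is NP-hard to find a solution, of any cost, with $|V_\ell(X)|\ge\alpha M_\ell$ for all $\ell$.
\end{proposition}
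\begin{proof}
Fix a small rational $\epsilon>0$. Define a distribution on $[k]^{k+1}$ as follows. With probability $1/k^2$, all coordinates equal $\ell$. Otherwise one random coordinate equals $\ell$, and the others are independent and uniform in $[k]\setminus\{\ell\}$. The coordinates are uniform and pairwise independent. Let $\nu_\ell$ be the mixture of this distribution with the uniform one, the latter having weight $\epsilon$.

Let $a^0,\dots,a^k\in[k]^R$ be the rows of a matrix whose columns are independent samples from $\nu_\ell$. Since $\nu_\ell$ is pairwise independent with full support, Mossel's theorem \cite{Mossel,AM} gives $d,\tau>0$, independent of $R$, with the following property. If all degree-$d$ influences of $f:[k]^R\to[0,1]$ are at most $\tau$, then $|\E\prod_tf(a^t)-(\E f)^{k+1}|\le\epsilon$.

Take a left-regular bipartite unique game with labels $[R]$ and constraints $\pi_{uv}(L(v))=L(u)$, whose value is either at least $1-\xi$ or at most $\xi$. The tags are the pairs $(v,a)$, with $v$ a right vertex and $a\in[k]^R$. To generate an object of $C_\ell$, choose a left vertex $u$, independent neighbours $v_0,\dots,v_k$, and $a^0,\dots,a^k$ as above. Its tags are $(v_t,a^t\circ\pi_{uv_t})$ for $0\le t\le k$. We represent probabilities by multiplicities and set $M_\ell=\lceil(1-2\epsilon)|C_\ell|\rceil$.

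If a labeling $L$ has value at least $1-\xi$, give tag $(v,a)$ to cluster $a_{L(v)}$. This covers at least a $1-\epsilon-(k+1)\xi$ fraction of every cluster, so the instance is feasible for small $\xi$.

Now let the value be at most $\xi$, and let $X$ be any solution. Let $f_{v\ell}(a)$ indicate that $(v,a)\in X_\ell$, and put $f_{u\ell}(a)=\E_{v\sim u}f_{v\ell}(a\circ\pi_{uv})$. Call $u$ bad if some $f_{u\ell}$ has a coordinate of degree-$d$ influence above $\tau$, and label $u$ by that coordinate. Label $v$ by a random one of the at most $2kd/\tau$ coordinates that have degree-$d$ influence at least $\tau/2$ in some $f_{v\ell}$. By convexity of influences, this labeling has expected value at least $\Pr[u\text{ bad}]\,\tau^2/(4kd)$. So $\Pr[u\text{ bad}]\le\epsilon$ for small $\xi$. Since $\sum_\ell f_{u\ell}\le1$, the uncovered fraction, averaged over the clusters, is at least
\[
\E_{u,\ell}(1-\E f_{u\ell})^{k+1}-2\epsilon\ \ge\ (1-1/k)^{k+1}-2\epsilon .
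\]
Taking polynomially many disjoint copies preserves both cases and ensures \eqref{eq:hyp}.
\end{proof}

\section{Algorithms}

\subsection{Algorithm \algo{}: approximation using Semidefinite Programming and Rounding}

\noindent\textbf{SDP formulation.}
Give each tag $j$ a label in $\{0,\dots,k\}$, where $0$ means unused. For $\ell\in[k]$, let $I_{j\ell}$ indicate that $j$ has label $\ell$. Give each object a variable $Z_i\in\{0,1\}$. For residual requirements $M'_\ell$ and a budget $B'$, the constraints are
\begin{gather*}
I_{j\ell}\le Z_i\quad(s_i\in C_\ell,\ j\in t_i),\qquad Z_i\le\sum_{j\in t_i}I_{j\ell}\quad(s_i\in C_\ell),\\
M'_\ell\le\sum_{s_i\in C_\ell}Z_i\le2M_\ell\quad(\ell\in[k]),\qquad \sum_{j,\ell}I_{j\ell}\le B'.
\end{gather*}
A \emph{level-$D$ solution} consists of consistent joint distributions on all sets of at most $D$ labels and variables $Z_i$. After conditioning on the values of any $D-2$ or fewer of these, the constraints must hold in expectation, and the covariance matrix of $(I_{j\ell})$ must be positive semidefinite. For fixed $k$ and $D$ this is an SDP of polynomial size. As usual, we ignore the exponentially small errors in solving it and in real arithmetic. Conditioning on one label lowers the level by one.

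Write $y_{j\ell}=\E I_{j\ell}$, $y_j=(y_{j\ell})_{\ell\in[k]}$ and $z_i=\E Z_i$. We call $y_{j\ell}$ the \emph{mass} of the pair $(j,\ell)$. For $s_i\in C_\ell$, let $\mu_i=\sum_{j\in t_i}y_{j\ell}$. If $H\subseteq t_i$ and $|H|\le D-2$, conditioning on the labels of $H$ gives
\begin{equation}\label{eq:split}
z_i\le\Pr[I_{j\ell}=1\text{ for some }j\in H]+\sum_{j\in t_i\setminus H}y_{j\ell}.
\end{equation}

\noindent\textbf{Rounding rules.}
Let $(g_{j\ell})$ be a centered Gaussian vector with the same covariance as $(I_{j\ell})$. A \emph{rule} looks at $y_j$, declares some pairs $(j,\ell)$ \emph{active}, and maps $g_j=(g_{j\ell})_\ell$ to $(x_{j\ell})_\ell$. A tag $j$ of an object in $C_\ell$ is called active if $(j,\ell)$ is. An \emph{$(\alpha,\delta)$-rule} has the following properties at every level $D\ge6k+2$, for constants $y_0,K_0>0$ depending only on $k$.
\begin{itemize}
\item[(R1)] $x$ is always a fractional solution with $|x|\le\delta|y|$.
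\item[(R2)] If $(j,\ell)$ is active, then $y_{j\ell}\ge y_0$ and $x_{j\ell}$ is $K_0$-Lipschitz in $g_j$. Otherwise $x_{j\ell}$ does not depend on $g$.
\item[(R3)] $\E u_i(x)\le4/\mu_i$ for every object.
\item[(R4)] $\E u_i(x)\le1-\alpha z_i$ for every object.
\end{itemize}

\noindent\textbf{Challenge in covering all clusters simultaneously.}
Property (R4) bounds only the expectation of $F_\ell(x)$. To obtain concentration we use the following potential. Let $\mu_0$ be a large constant, let $r_0=\lceil2\mu_0/y_0\rceil$, and put
\[
\omega_\ell(y_j)=\Big(\frac{2y_{j\ell}}{y_0}+\|y_j\|_2^2-1\Big)_+,\qquad
\Psi(y)=\sum_\ell\frac1{M_\ell}\sum_{s_i\in C_\ell}\ \max_{J\subseteq t_i,\,|J|\le r_0}\ \sum_{j\in J}\omega_\ell(y_j).
\]
For $s_i\in C_\ell$ and $j\in t_i$ we have $\omega_\ell(y_j)\le2y_{j\ell}/y_0\le2z_i/y_0$. Hence $0\le\Psi\le4kr_0/y_0$.

\smallskip\noindent\textbf{Algorithm \algo{}.}
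The algorithm uses an $(\alpha,\delta)$-rule with $\delta>1$, an accuracy $\epsilon\in(0,1)$ and a small constant $\epsilon_0$. Let $N_0=\lceil\max(1/\epsilon,2/(\delta-1))\rceil$ and $D=6k+3+\lceil4kr_0/(y_0\epsilon_0)\rceil$. Run the following steps for every integer $B'\in[0,|T|]$ and every solution $Y$ with all $|Y_\ell|\le N_0$.
\begin{enumerate}
\item Record $Y$ as a candidate. Delete its tags and the objects in each $V_\ell(Y)$. Whenever a tag occurs in more than $\epsilon M_\ell$ remaining objects of $C_\ell$, delete it from their tag sets. Put $M'_\ell=(M_\ell-|V_\ell(Y)|)_+$.
\item Find a level-$D$ solution for the remaining instance. If there is none, go to the next $(B',Y)$.
\item While conditioning on some value of some label raises $\Psi$ by more than $\epsilon_0$, do so.
\item Repeat $O(\log n)$ times: sample $g$, apply the rule to get $x$, round $x$ to $X$ by Lemma~\ref{lem:round}, and record $(X_\ell\cup Y_\ell)_\ell$ as a candidate.
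\end{enumerate}
Return the cheapest candidate that covers at least $(\alpha-3\epsilon)M_\ell$ objects of every $C_\ell$.

Step 3 conditions at most $4kr_0/(y_0\epsilon_0)$ times, so the level stays above $6k+2$.

\begin{lemma}\label{lem:conc}
For suitable $\mu_0,\epsilon_0$ depending only on $k$ and $\epsilon$, the vector $x$ in Step 4 satisfies $\E|F_\ell(x)-\E F_\ell(x)|\le\epsilon M_\ell/(2k)$ for every $\ell$.
\end{lemma}
\begin{proof}
Only objects with an active tag have a random $u_i$. These have $z_i\ge y_0$, so $C_\ell$ contains at most $2M_\ell/y_0$ of them. By (R3), those with $\mu_i>\mu_0$ contribute at most $16M_\ell/(y_0\mu_0)$ to the expected deviation. Choose $\mu_0$ so that this is at most $\epsilon M_\ell/(4k)$.

Let $P$ be the set of pairs $(i,j)$ such that $s_i\in C_\ell$, $\mu_i\le\mu_0$ and $j$ is an active tag of $s_i$. For such an $i$, at most $r_0$ tags of $t_i$ have $\omega_\ell\ge1$, and every active tag is among them. So the active tags lie in the maximizing set $J$, and $|P|\le2r_0M_\ell/y_0$.

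Conditioning on the random label of a tag $j'$ produces marginals $y'$ with $\E y'=y$. To bound $\Psi(y')$ from below, keep all maximizing sets fixed. In the terms belonging to $P$, drop the positive part. To all other terms, apply Jensen's inequality. Since Step 3 has ended,
\[
\epsilon_0\ \ge\ \E\Psi(y')-\Psi(y)\ \ge\ \frac1{M_\ell}\sum_{(i,j)\in P}\E\|y'_j-y_j\|_2^2\ \ge\ \frac1{M_\ell}\sum_{(i,j)\in P}c_{jj'}^2,
\]
where $c_{jj'}=\max_{a,b}|\Cov(I_{ja},I_{j'b})|$. The last step uses $\Cov(I_{ja},I_{j'b})=\E[(y'_{ja}-y_{ja})I_{j'b}]$.

For Lipschitz functions $f,f'$ of a Gaussian vector $g$, Gaussian interpolation gives $|\Cov(f,f')|\le\sum_{a,b}|\Cov(g_a,g_b)|\,\|\partial_af\|_\infty\|\partial_bf'\|_\infty$. With (R2) and the Cauchy--Schwarz inequality,
\[
\Var\Big(\sum_{s_i\in C_\ell,\ \mu_i\le\mu_0}u_i\Big)\le k^2K_0^2\sum_{(i,j),(i',j')\in P}c_{jj'}\le k^2K_0^2\,(2r_0/y_0)^{3/2}\sqrt{\epsilon_0}\,M_\ell^2 .
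\]
Choose $\epsilon_0$ so that this is at most $(\epsilon M_\ell/(4k))^2$.
\end{proof}

\begin{lemma}\label{lem:alg}
Fix $k$, $\epsilon$ and an $(\alpha,\delta)$-rule with $\delta>1$. On every feasible instance, \algo{} runs in polynomial time and returns an $(\alpha-3\epsilon,\delta)$-approximation with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
The running time is polynomial because $N_0$ and $D$ are constants. Let $O$ be an optimal solution. Order each $O_\ell$ greedily by marginal coverage. Let $Y_\ell$ consist of its first $N_0$ tags, or all of them if there are fewer. If $Y=O$ we are done. Otherwise $|Y|\ge N_0$, and we consider the iteration with this $Y$ and $B'=B^*-|Y|$.

Suppose $Y_\ell\ne O_\ell$. By optimality, every proper subset of $O_\ell$ covers fewer than $M_\ell$ objects. By the greedy order, each tag of $O_\ell\setminus Y_\ell$ therefore covers at most $M_\ell/N_0\le\epsilon M_\ell$ remaining objects of $C_\ell$, and Step 1 keeps it in that cluster. It also follows that $O_\ell\setminus Y_\ell$ covers between $M'_\ell$ and $2M_\ell$ remaining objects. If $Y_\ell=O_\ell$, then $M'_\ell=0$. So the SDP is feasible.

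By (R4), $\E F_\ell(x)\ge\alpha M'_\ell$. By Lemma~\ref{lem:conc} and Markov's inequality, with probability at least $1/2$ we have $F_\ell(x)\ge\alpha M'_\ell-\epsilon M_\ell$ for all $\ell$. Lemma~\ref{lem:round} loses at most $2\epsilon M_\ell$ more, so the candidate covers at least $(\alpha-3\epsilon)M_\ell$ objects of $C_\ell$. Its cost is at most $|Y|+\delta(B^*-|Y|)+2\le\delta B^*$. The repetitions in Step 4 give the stated probability.
\end{proof}

\subsection{Rounding rule for $k$ clusters}\label{sec:k}

Let $\lambda=k\ln\frac{k}{k-1}$. Then $e^{-\lambda}=(1-1/k)^k$ and $1<\lambda<1+0.78/k$. We use four absolute constants.
\begin{itemize}
\item $\tau\le1/4$ is small, and $\kappa=\tau^4/12$.
\item $\Lambda$ is large enough that $\|G-\chi(G)\|\le\tau$ for every centered Gaussian $G$ of variance at most $2$. Here $\chi$ clips its argument to $[-\Lambda,\Lambda]$.
\item $\beta\le1/(48\Lambda)$ is small and is chosen last.
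\end{itemize}
The constants hidden in $O(\cdot)$ below depend neither on these nor on $k$.

A pair $(j,\ell)$ is \emph{central} if $|y_{j\ell}-1/k|\le\tau/k$. Tag $j$ is \emph{balanced} if its central pairs have total mass at least $1-\tau^2$. The active pairs are the central pairs of balanced tags. For a balanced tag $j$, let $A_j$ be its set of active labels. Then $|A_j|\ge(1-\tau)k\ge k/2$. For an active pair, $G_{j\ell}=\sqrt k\,g_{j\ell}$ has variance $ky_{j\ell}(1-y_{j\ell})\in[1/4,2]$. Let $\bar\chi_j$ be the average of $\chi(G_{j\ell})$ over $\ell\in A_j$. The rule is
\[
x_{j\ell}=\begin{cases}
1-e^{-\lambda y_{j\ell}}+\dfrac\beta k\Big(1-\dfrac1k\Big)\big(\chi(G_{j\ell})-\bar\chi_j\big)&\text{if $(j,\ell)$ is active,}\\[2mm]
1-e^{-(\lambda+\kappa/k)y_{j\ell}}&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:feas}
The rule satisfies (R1)--(R3) with $\delta=1+1/k$. Moreover, $x_{j\ell}\ge y_{j\ell}/2$ always.
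\end{lemma}
\begin{proof}
Let $f(y)=1-e^{-\lambda y}$. On $[0,1]$ we have $f(y)\ge0.63y$. The perturbation of an active pair is at most $1/(24k)\le y_{j\ell}/18$ in absolute value. So $x_{j\ell}\ge y_{j\ell}/2$ and $u_i\le e^{-\mu_i/2}$, which gives (R3). Property (R2) is immediate. The perturbations of a tag sum to zero, so $|x|\le(\lambda+\kappa/k)|y|\le(1+1/k)|y|$.

It remains to show $\sum_\ell x_{j\ell}\le1$. We have $f(1/k)=1/k$, $f'(1/k)\ge1/2$, and $f''\le-1/3$ on $[0,1]$. A noncentral pair satisfies $(y_{j\ell}-1/k)^2\ge\tau^2y_{j\ell}/(2k)$. Let $m_1$ be the total mass of the noncentral pairs of $j$, and let $m_2=1-\sum_\ell y_{j\ell}$. Expanding $f$ at $1/k$ gives
\[
\sum_\ell f(y_{j\ell})\le1-\frac{m_2}2-\frac16\sum_\ell\Big(y_{j\ell}-\frac1k\Big)^2\le1-\frac{\tau^2(m_1+m_2)}{12k}.
\]
Replacing $\lambda$ by $\lambda+\kappa/k$ on the inactive pairs adds at most $\kappa/k$ times their mass. If $j$ is balanced, that mass is $m_1$. Otherwise it is at most $1$, and $m_1+m_2>\tau^2$. In both cases the sum stays at most $1$.
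\end{proof}

\begin{lemma}\label{lem:odd}
Consider a set of active pairs, indexed by $a$, and let $N=\sum_aI_a$. For odd functions $\phi_a$,
\[
\Big\|\sum_a\phi_a(G_a)\Big\|^2\le8k\,\E N^2\cdot\max_a\|\phi_a(G_a)\|^2 .
\]
In particular, $\|\bar\chi_j\|\le8\tau/\sqrt k$ for every balanced tag $j$.
\end{lemma}
\begin{proof}
Let $\rho_{ab}$ be the correlation of $G_a$ and $G_b$. The functions have mean zero, so their Hermite expansions give $|\E\phi_a(G_a)\phi_b(G_b)|\le|\rho_{ab}|\,\|\phi_a(G_a)\|\,\|\phi_b(G_b)\|$. Also $|\rho_{ab}|\le4k(\E I_aI_b+y_ay_b)$, and these bounds sum to at most $8k\,\E N^2$.

For the active pairs of one tag, $N\in\{0,1\}$ and $\Var N\le\tau^2$. Thus $\|\sum_aG_a\|\le\tau\sqrt k$. The first part gives $\|\sum_a(\chi(G_a)-G_a)\|\le\tau\sqrt{8k}$. Add these bounds and divide by $|A_j|\ge k/2$.
\end{proof}

\begin{lemma}\label{lem:gain}
For suitable absolute constants $\tau$ and $\beta$, the rule satisfies (R4) with $\alpha=1-e^{-\lambda'}$, where $\lambda'=\lambda+\beta^2/(64k)$.
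\end{lemma}
\begin{proof}
Fix $s_i\in C_\ell$ and omit the index $\ell$. Let $H$ be the set of its active tags and $r=|H|$. Let $\mu$ and $s$ be the masses of $H$ and $t_i\setminus H$. If $\mu\ge4$, then $u_i\le e^{-2}\le1-\alpha$. So assume $\mu<4$. Then $0.8k\mu\le r\le4k\mu/3<6k$.

Let $N=\sum_{j\in H}I_j$, $w=\Pr[N\ge1]$ and $\theta=\mu-w=\E(N-1)_+$. Since $N(N-1)\le r(N-1)_+$,
\begin{equation}\label{eq:mom}
\E N^2\le\mu+6k\theta,\qquad\Var N\le w(1-w)+7k\theta .
\end{equation}
For $j\in H$ let $v_j=e^{\lambda(y_j-1/k)}$, so that $v_j=1+O(\tau)$ and $v_j\le2$. Then $1-x_j=e^{-\lambda y_j}(1-\zeta_j)$, where
\[
\zeta_j=\frac\beta k\,v_j\big(\chi(G_j)-\bar\chi_j\big)=\frac\beta k\big(G_j+\phi_j(G_j)-v_j\bar\chi_j\big).
\]
The function $\phi_j(G)=v_j\chi(G)-G$ is odd, and $\|\phi_j(G_j)\|=O(\tau)$.

Put $S=\sum_j\zeta_j$ and $Q=\sum_j\zeta_j^2$. By symmetry, $\E S=0$. We have $\|\sum_jG_j\|^2=k\Var N$. Lemma~\ref{lem:odd} gives $\|\sum_j\phi_j(G_j)\|^2=O(\tau^2k\,\E N^2)$ and $\|\sum_jv_j\bar\chi_j\|^2=O(r^2\tau^2/k)=O(\tau^2k\mu)$. It also gives $\|\zeta_j\|\ge(\beta/k)(1/2-O(\tau))$. By \eqref{eq:mom}, for small $\tau$,
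\[
2\,\E S^2\le\frac{C\beta^2}k\big(w(1-w)+k\theta+\tau^2\mu\big),\qquad \E Q\ge\frac{\beta^2\mu}{8k},
\]
where $C\ge1$ does not depend on $\tau$, $\Lambda$, $\beta$ or $k$.

Next, $\sum_j|\zeta_j|\le24\beta\Lambda\le1/2$, so $|S|\le1/2$ and $Q\le1/4$. We use $\ln(1-t)\le-t-t^2/3$ for $|t|\le1/2$ and $e^{-t}\le1-t+t^2$ for $|t|\le1$. These give
\[
\prod_j(1-\zeta_j)\le e^{-S-Q/3}\le1-S-Q/4+2S^2 .
\]
Taking expectations and including the inactive tags,
\[
-\ln\E u_i\ \ge\ \lambda\mu+\Big(\lambda+\frac\kappa k\Big)s+\frac{\beta^2\mu}{32k}-\frac{C\beta^2}k\big(w(1-w)+k\theta+\tau^2\mu\big).
\]
Fix $\tau$ with $C\tau^2\le1/64$, and then $\beta$ with $C\beta^2\le\kappa/2$. Put $\gamma=C\beta^2/k\le1/6$. Since $\mu=w+\theta$, the right side is at least $\lambda'w+(\lambda'+\gamma)s-\gamma w(1-w)$.

Let $z=\min(1,w+s)$. Then $z\ge z_i$ by \eqref{eq:split}, and $w(1-w)\le s+z(1-z)$. Hence
\[
\E u_i\le e^{-\lambda'z+z(1-z)/6}.
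\]
The function $z\mapsto e^{-\lambda'z}$ has second derivative at least $1/3$ on $[0,1]$. Therefore $e^{-\lambda'z}\le1-\alpha z-z(1-z)/6\le(1-\alpha z)e^{-z(1-z)/6}$, and $\E u_i\le1-\alpha z_i$.
\end{proof}

\begin{theorem}\label{thm:k}
There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$. On every feasible instance of \prob{} with $k$ clusters, \algo{} runs in polynomial time and, with probability at least $1-1/n$, returns a
\[
\big(1-(1-1/k)^{k+c},\ 1+1/k\big)\text{-approximation.}
\]
\end{theorem}
\begin{proof}
Take $c=\beta^2/200$. Then $e^{-\lambda'}=(1-1/k)^{k+\beta^2/(64\lambda)}\le(1-1/k)^{k+2c}$. Apply Lemmas~\ref{lem:alg}, \ref{lem:feas} and \ref{lem:gain} with $3\epsilon=(1-1/k)^{k+c}-(1-1/k)^{k+2c}$.
\end{proof}

\subsection{Rounding rule for two clusters}

For two clusters we use a much larger perturbation. For $y\in[0.15,0.85]$ put
\[
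p(y)=0.15+0.7y,\qquad q(y)=1-p(y),\qquad a(y)=\min(p(y),q(y)),\qquad\sigma(y)=\sqrt{y(1-y)}.
\]
Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. If $G,G'$ are standard Gaussians with correlation $\rho$, then $\psi(G)$ is uniform on $[-1,1]$ and $\E\psi(G)\psi(G')=\frac2\pi\arcsin\frac\rho2$. This is at most $\rho/3$ for $\rho\ge0$, and at most $\rho/\pi$ for $\rho\le0$.

The rule treats tag $j$ by the first case that applies.
\begin{itemize}
\item[(a)] If $y_{j1}+y_{j2}\le1/2$, set $x_{j\ell}=2y_{j\ell}$ for both $\ell$.
\item[(b)] If $y_{j\ell}<0.15$ for some $\ell$, set $x_{j\ell}=1-e^{-2y_{j\ell}}$ and $x_{j,3-\ell}=1-x_{j\ell}$. Call the pair $(j,3-\ell)$ \emph{strong}.
\item[(c)] Otherwise both pairs are active. With $y=y_{j1}$, set $x_{j1}=p(y)+a(y)\,\psi(g_{j1}/\sigma(y))$ and $x_{j2}=1-x_{j1}$.
\end{itemize}

The analysis rests on the following inequality.

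\begin{lemma}\label{lem:key}
Let $y_1,\dots,y_r\in[0.15,0.85]$, let $G_1,\dots,G_r$ be jointly Gaussian and each standard, and put
\[
U=\E\prod_j\big(q(y_j)-a(y_j)\psi(G_j)\big).
\]
\begin{itemize}
\item[(i)] $U\le2/(r+1)$.
\item[(ii)] Suppose that $1\le r\le8$ and that there are events of probabilities $y_j$ whose indicators have the same correlations as the $G_j$. If their union has probability $w$, then $U\le e^{2(1-w)}/5$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $q_j=q(y_j)$ and $\psi_j=\psi(G_j)$, and similarly for other functions. Let $\mu=\sum_jy_j$, $\bar p=p(\mu/r)$ and $\bar q=q(\mu/r)$. We divide the range of $\mu$ using the intervals in Table~\ref{tab:mid}.

\begin{table}[ht]
\centering
\begin{tabular}{c c l l}\hline
$r$&$[\mu_r^-,\mu_r^+]$&lower bound on $1/(5\bar q^{\,r})$&upper bound on $1+R+(\mu-1)L$\\\hline
2&$[1.29,1.70]$&$1.25+2.20t+2.90t^2$&$1.243+1.01t+0.58t^2$\\
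3&$[1.40,2.55]$&$1.39+1.86t+1.60t^2$&$1.377+1.18t+0.58t^2$\\
4&$[1.30,2.00]$&$1.33+1.49t+1.00t^2$&$1.320+1.34t+0.58t^2$\\
5&$[1.00,1.91]$&$1.10+1.09t+0.64t^2$&$1.037+1.17t+0.58t^2$\\
6&$[1.00,1.78]$&$1.28+1.22t+0.68t^2$&$1.060+1.34t+0.58t^2$\\
7&$[1.00,1.63]$&$1.49+1.39t+0.74t^2$&$1.084+1.47t+0.58t^2$\\
8&$[1.20,1.47]$&$2.10+1.98t+1.00t^2$&$1.409+1.91t+0.58t^2$\\\hline
\end{tabular}
\caption{Bounds used in Step 3, where $t=\mu-\mu_r^-$.}\label{tab:mid}
\end{table}

\emph{Step 1: part (i), and large $\mu$.}
The factors are nonnegative, so their expected product is largest when all $\psi_j$ coincide. By the AM--GM inequality, $U\le\frac12\int_{-1}^1(\bar q+\bar at)^r\,dt$, where $\bar a\le\min(\bar p,\bar q)$ is the average of the $a_j$. The integral is nondecreasing in $\bar a$, so
\[
U\le\frac1{(r+1)\min(1,2\bar p)} .
\]
As $\bar p>1/4$, this proves (i). It also gives $U\le1/5$ when $4\le r\le8$ and $\mu\ge\mu_r^+$. For $r=2,3$ we always have $\mu\le\mu_r^+$.

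\smallskip\emph{Step 2: expansion.}
Let $b=a/q=\min(1,p/q)$ and $K=b/\sigma$. The functions $b$, $b^2/y$ and $K$ are convex on each of $[0.15,0.5]$ and $[0.5,0.85]$, and $K$ is increasing. (For $K$ on the first interval, $(\ln K)''\ge1/(2y^2)-0.49/p^2\ge0$ and $(\ln K)'(0.15)>0$.) Checking the points $0.15$, $0.5$ and $0.85$ therefore proves
\begin{equation}\label{eq:lines}
b\le0.061+1.88y,\qquad b^2/y\le0.26+3.48y,\qquad K\le0.51+3y .
\end{equation}
Expand $\prod_j(1-b_j\psi_j)$. Terms of odd degree have mean zero. By H\"older's inequality, a product of $d$ of the $\psi_j$ has mean at most $1/(d+1)$. Maclaurin's inequality and \eqref{eq:lines} now give
\begin{equation}\label{eq:exp}
U\le(1+\Gamma+R)\prod_jq_j,
\end{equation}
where
\[
\Gamma=\sum_{j<j'}b_jb_{j'}\E\psi_j\psi_{j'},\qquad R=\sum_{d\in\{4,6,8\}}\binom rd\frac{(0.061+1.88\mu/r)^d}{d+1}.
\]
Let $W$ be the random set of events that occur. Put $N=|W|$, $y_{jj'}=\Pr[j,j'\in W]$ and $\theta=\mu-w=\E(N-1)_+$. The correlation of $G_j$ and $G_{j'}$ is $\rho_{jj'}=(y_{jj'}-y_jy_{j'})/(\sigma_j\sigma_{j'})$.

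\smallskip\emph{Step 3: intermediate $\mu$.}
Since $y_{jj'}-y_jy_{j'}\le y_{jj'}(1-\max(y_j,y_{j'}))$, we have $\rho_{jj'}\le y_{jj'}/\sqrt{y_jy_{j'}}$. Hence
\[
\Gamma\le\frac13\,\E\sum_{\{j,j'\}\subseteq W}\frac{b_jb_{j'}}{\sqrt{y_jy_{j'}}}\le\frac\theta6\sum_j\frac{b_j^2}{y_j}\le L\theta,\qquad L=\frac{0.26r+3.48\mu}6 .
\]
For $\mu\le\mu_r^+$ we have $L\le2$. If also $\mu\ge1$, then \eqref{eq:exp} and $\theta=(\mu-1)+(1-w)$ give
\[
U\le\bar q^{\,r}\big(1+R+(\mu-1)L\big)e^{2(1-w)}.
\]
The lower bounds in Table~\ref{tab:mid} are the first three terms of the binomial series in $t$, rounded down. All terms of that series are positive. The upper bounds replace the convex function $R$ by its chord over $[\mu_r^-,\mu_r^+]$, and are rounded up. In each row the first quadratic exceeds the second for all $t\ge0$. This proves (ii) for $\mu\in[\mu_r^-,\mu_r^+]$.

For $r=7,8$ we always have $\mu\ge\mu_r^-$. For $r=5,6$ and $\mu<1$, use $U\le\bar q^{\,r}(1+R)e^{2\mu}e^{-2w}$. The function $\bar q^{\,r}(1+R)e^{2\mu}$ increases with $\mu$ in this range. By Table~\ref{tab:mid}, it is at most $e^2/5$ at $\mu=1$.

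\smallskip\emph{Step 4: small $\mu$.}
It remains to treat $r=1$, and $2\le r\le4$ with $\mu\le\mu_r^-$. Here we use the negative correlations. For either sign of $\rho_{jj'}$, we have $\E\psi_j\psi_{j'}\le(y_{jj'}/3-y_jy_{j'}/\pi)/(\sigma_j\sigma_{j'})$. With $h(y)=yK(y)/\sqrt\pi$, this gives
\[
\Gamma\le\frac13\,\E\sum_{\{j,j'\}\subseteq W}K_jK_{j'}-\sum_{j<j'}h_jh_{j'} .
\]
By \eqref{eq:lines} and $y_j\ge0.15$, we have $\sum_{j\in W}K_j\le0.96N+3\mu-0.45r$. For $2\le N\le r$ it follows that
\[
\frac13\sum_{\{j,j'\}\subseteq W}K_jK_{j'}\le(N-1)\frac{(0.96N+3\mu_r^--0.45r)^2}{6N}\le L'(N-1),
\]
where $L'=2$ for $r\le3$ and $L'=3/2$ for $r=4$. With $\hat h=\min(h,0.88)$, we also have
\[
\sum_{j<j'}h_jh_{j'}\ge\tfrac12\Big(\sum_j\hat h_j\Big)^2-\tfrac12\sum_j\hat h_j^2\ge\sum_j\big(0.88\hat h_j-\tfrac12\hat h_j^2\big)-0.3872 .
\]
Substituting in \eqref{eq:exp} and using $1+t\le e^t$, we obtain
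\begin{equation}\label{eq:cert}
\ln U+2w\le0.3872+\sum_j\varphi(y_j)+R-(2-L')\theta,
\end{equation}
where $\varphi(y)=\ln q(y)+2y+\frac12(0.88-h(y))_+^2-0.3872$. It suffices to bound the right side of \eqref{eq:cert} by $0.3905<2-\ln5$.

We claim that $\varphi\le0$ on $[0.15,0.85]$ and $\varphi\le-0.0155$ on $[0.15,0.26]$. The function $\ln q$ is concave, and $h$ is convex on each side of $0.5$. Replace both by their tangents at a point $y^*$. On each interval in the table below, this gives
\[
\varphi(y^*+t)\le\varphi(y^*)+\varphi'(y^*)t+\tfrac12h'(y^*)^2t^2 .
\]
The entries are accurate to one unit in the last digit.
\begin{center}
\begin{tabular}{c c r r r}\hline
interval&$y^*$&$\varphi(y^*)$&$\varphi'(y^*)$&$h'(y^*)^2/2$\\\hline
$[0.15,0.30]$&$0.25$&$-0.0188$&$0.299$&$0.422$\\
$[0.30,0.40]$&$0.35$&$-0.0039$&$-0.002$&$0.960$\\
$[0.40,0.50]$&$0.43$&$-0.0129$&$-0.210$&$1.919$\\
$[0.50,0.65]$&$0.60$&$-0.0133$&$0.100$&$1.036$\\\hline
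\end{tabular}
\end{center}
Each quadratic is convex and is negative at both ends of its interval. The first is below $-0.0155$ at $y=0.15$ and at $y=0.26$. For $y\ge0.65$ we have $h\ge0.768$ and $\ln q+2y\le0.3788$, the maximum being at $y=5/7$. So $\varphi<0$ there too, and the claim holds.

If $r\le3$, then $R=0$ and we are done. Let $r=4$, so that $R=(0.061+0.47\mu)^4/5$. If $\mu\le1.04$, then $R\le0.0183$ and some $y_j\le0.26$. The right side of \eqref{eq:cert} is then at most $0.39$. If $1.04\le\mu\le1.3$, then $R\le(\mu-1)/2\le\theta/2$, by convexity of $R$ and a check of the two endpoints. The right side is then at most $0.3872$.
\end{proof}

\begin{theorem}\label{thm:two}
Fix $\epsilon>0$. On every feasible instance of \prob{} with two clusters, \algo{} runs in polynomial time and, with probability at least $1-1/n$, returns a $(4/5-\epsilon,\,2)$-approximation.
\end{theorem}
\begin{proof}
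By Lemma~\ref{lem:alg} with accuracy $\epsilon/3$, it suffices to show that (a)--(c) define a $(4/5,2)$-rule. Properties (R1) and (R2) are immediate. A strong pair has $1-x_{j\ell}<0.26$, and every other inactive pair has $1-x_{j\ell}\le e^{-2y_{j\ell}}$.

The active tags of an object contribute a product of the form in Lemma~\ref{lem:key}. In $C_1$ the events are $\{I_{j1}=1\}$. Since $p(1-y)=q(y)$ and $\psi$ is odd, in $C_2$ they are $\{I_{j1}=0\}\supseteq\{I_{j2}=1\}$.

If the inactive tags of $s_i$ have mass at least $\mu_i/2$, then $u_i\le e^{-\mu_i/2}$. Otherwise $s_i$ has at least $\mu_i/2$ active tags, and Lemma~\ref{lem:key}(i) applies. This gives (R3).

For (R4), let $H$ consist of the strong and active tags of $s_i\in C_\ell$. Let $s$ be the mass of its other tags, and let $U=\E\prod_{j\in H}(1-x_{j\ell})$. We find $w\in[0,1]$ such that
\begin{equation}\label{eq:goal}
z_i\le w+s,\qquad U\le e^{2(1-w)}/5,\qquad U\le1-0.8w .
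\end{equation}
The first two inequalities are obtained as follows.
\begin{itemize}
\item If $H$ is empty, take $w=0$.
\item If $H$ contains a strong tag and another tag, then $U\le0.26\cdot0.745<1/5$. Take $w=1$.
\item If $H$ is a single strong tag $j$, take $w=1-y_{j,3-\ell}>0.85$. Then $Ue^{-2(1-w)}=U(1-U)<1/5$.
\item If $H$ consists of $r\ge9$ active tags, take $w=1$ and use Lemma~\ref{lem:key}(i).
\item If $H$ consists of $1\le r\le8$ active tags, use Lemma~\ref{lem:key}(ii) and \eqref{eq:split}.
\end{itemize}
For $w\ge0.38$ the third inequality follows from the second, because $e^{2t}\le1+4t$ on $[0,0.62]$. It is trivial when $H$ is empty. In the remaining case, $w<0.38$ and $H$ consists of $r$ active tags. If $r=1$, then $U=0.85-0.7w\le1-0.8w$. If $r\ge2$, keeping two factors gives $U\le0.745^2+0.5^2/3<0.64<1-0.8w$.

Finally, $1-\E u_i\ge1-Ue^{-2s}$. The right side is concave and increasing in $s$. By \eqref{eq:goal}, it is at least $0.8(w+s)$ at $s=0$ and at $s=1-w$. It is therefore at least $0.8\min(1,w+s)\ge0.8z_i$.
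\end{proof}

\subsection{Rounding algorithm when $k$ is arbitrary}\label{sec:anyk}

\algo{} is polynomial only for fixed $k$. For completeness we derive the benchmark from the introduction, which allows $k$ to grow. It combines known tools \cite{GW,FNS,CKMV}, and we do not claim it as new.

\begin{proposition}
Suppose \eqref{eq:hyp} holds and the LP is feasible with value $B$. A randomized polynomial time algorithm finds, with high probability, a solution of cost at most $(1+1/k)B$ with $|V_\ell(X)|\ge\big(1-(1-1/k)^k-1/(288\log n)\big)M_\ell$ for all $\ell$.
\end{proposition}
\begin{proof}
Let $y$ be an optimal LP solution and put $x_{j\ell}=1-e^{-\lambda y_{j\ell}}$, with $\lambda$ as in Section~\ref{sec:k}. By concavity, $x$ is a fractional solution, $|x|\le\lambda B$ and $F_\ell(x)\ge(1-e^{-\lambda})M_\ell$. By \eqref{eq:hyp}, $\eta_\ell\le\Delta\le M_\ell/(576\log n)$. Hence $B\ge\sum_\ell M_\ell/\eta_\ell\ge576k\log n$, and $\lambda B+2\le(1+1/k)B$. Now apply Lemma~\ref{lem:round}.
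\end{proof}

By Proposition~\ref{prop:hard}, and under its assumption, no constant above $1-1/e$ is achievable for all $k$ unless P = NP.

\section{Conclusions}

For every fixed number of clusters, semidefinite programming gives more coverage than LP rounding can, on all feasible instances and within twice the optimal cost. Under the Unique Games Conjecture and P $\ne$ NP, the best coverage factor is $1-(1-1/k)^{k+\Theta(1)}$, and for $k=2$ it lies between $4/5$ and $7/8$. The exact values remain open. The constant $c$ from our proof is small and the SDP has a high level, so faster algorithms with these guarantees would be needed for use on data.

\begin{thebibliography}{99}\small
\bibitem{AM} P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. \emph{Computational Complexity} 18, 2009.
\bibitem{ABZ} A. Avidor, I. Berkovitch and U. Zwick. Improved approximation algorithms for MAX NAE-SAT and MAX SAT. WAOA 2005.
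\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
\bibitem{BKKST} A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva and D. Thiruvenkatachari. Near-optimal approximation algorithm for simultaneous Max-Cut. SODA 2018.
\bibitem{BKS} A. Bhangale, S. Kopparty and S. Sachdeva. Simultaneous approximation of constraint satisfaction problems. ICALP 2015.
\bibitem{CKMV} C. Chekuri, P. Kulkarni, R. Mehta and J. Vondr\'ak. Cycle cancellation for submodular fractional allocations and applications. arXiv:2511.21099, 2025.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
\bibitem{DGR} I. Davidson, A. Gourru and S. S. Ravi. The cluster description problem: complexity results, formulations and approximations. NeurIPS 2018.
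\bibitem{FL} U. Feige and M. Langberg. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms} 60, 2006.
\bibitem{FNS} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.
\bibitem{GW} M. X. Goemans and D. P. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem{Khot} S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{Mossel} E. Mossel. Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.} 19, 2010.
\bibitem{UGT} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
\bibitem{SGD} P. Sambaturu, A. Gupta, I. Davidson, S. S. Ravi, A. Vullikanti and A. Warren. Efficient algorithms for generating provably near-optimal cluster descriptors for explainability. AAAI 2020; arXiv:2002.02487.
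\bibitem{FiveSixths} A 5/6-approximation algorithm for general weighted MAX-SAT. arXiv:2612.14603, 2026.
\end{thebibliography}
\end{document}
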